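\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{example}{\textbf{Example}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\DP}{D^{\mathsf{PSI}}}
\newcommand{\DL}{D^{\mathsf{PSI}}_{\mathsf{lin}}}
\newcommand{\tl}{\theta_{\mathsf{lin}}}

\title{Multi-Message Private Information Retrieval with Private Side Information: Sharp Finite-Library Asymptotics for Linear Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study private information retrieval (PIR) of $P$ files from a library of $K$ files replicated at $N$ servers, by a user who already holds $M$ other files. Any $T<N$ servers must learn nothing about either index set. Write the minimum load as $(1-\theta)/(1-T/N)$. For $T=1$, Shariatpanahi, Jafari Siavoshani and Maddah-Ali found $\theta$ when $P\ge (K-M)/2$ or $P$ divides $K-M$, and conjectured that side information simply shrinks the library to $K-M$ files. For linear schemes we remove both conditions asymptotically. We give an explicit function of $T/N$, $P$ and $K-M$ that equals the best $\theta$ of linear schemes up to a factor $1+O((K-M)^{-\delta})$. The exponent $\delta>0$ and the implied constant depend only on $P$ and $T$, so the result is uniform in the number of servers and in the size of the side information. For every $T<N$, we also find the exact capacity in the two original regimes without assuming linearity, and the exact linear capacity for $P=2$.
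\end{abstract}

\section{Introduction}
In Private Information Retrieval (PIR), a user fetches files from servers that must not find out which files are fetched \cite{Chor}. Sun and Jafar \cite{SJ} determined the \emph{capacity}, that is, the largest ratio of desired to downloaded symbols, for one file and $N$ non-colluding servers. They later allowed any $T$ servers to collude \cite{SJT}. Banawan and Ulukus \cite{BU} let the user request $P$ of the $K$ files, and found the capacity for $T=1$ when $P\ge K/2$ or $P\mid K$. The case $P\ge K/2$ was extended to colluding servers in \cite{ZG}, and to faulty servers in \cite{SZ}. For the remaining values of $P$, the achievable rate was improved in \cite{WHS,HWS}, while the converse of \cite{BU} has remained the best published one (see \cite{IH}).

A second line of work gives the user $M$ files as side information, whose indices must stay private as well. For one requested file, the capacity was found in \cite{Kadhe} for a single server and in \cite{CWJ} for several, possibly colluding, servers. Shariatpanahi, Jafari Siavoshani and Maddah-Ali \cite{SJM} (see also \cite{JSM}) joined the two lines. For $T=1$ they found the capacity when $P\ge (K-M)/2$ or $P\mid K-M$. In both regimes it equals the capacity for $K-M$ files and no side information, and they conjectured that this library reduction always holds. Outside these regimes their argument meets two obstacles. Their scheme puts an outer MDS code on a scheme for all $K$ files, so it does not inherit the load of a scheme designed for $K-M$ files. Also, their converse no longer meets any known scheme.

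In this paper we address both obstacles. Exterior powers let us run a sum-based scheme for $K-M$ files on the files that the user lacks, at no extra load, although the servers do not know which files these are. An inclusion--exclusion inequality then gives a converse for all linear schemes. For fixed $P$ and $T$, the two determine the library-dependent term of the linear capacity up to a factor that tends to one as $K-M$ grows, uniformly in $N$ and $M$. No divisibility condition is needed. The same tools extend the theorem of \cite{SJM} to colluding servers, and give the exact linear capacity for $P=2$.

Section~\ref{sec:setup} fixes the model and Section~\ref{sec:main} states the results. The schemes are in Section~\ref{sec:ach} and the converse bounds in Section~\ref{sec:conv}. Section~\ref{sec:concl} lists what remains open, and the Appendix proves the converse lemmas.

\section{Problem Setup}\label{sec:setup}
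Each of $N$ servers stores independent files $W_1,\dots,W_K$, uniform on $\F^L$, where $\F$ is a finite field. Entropies are in $|\F|$-ary units. The user knows $W_{\mc S}$ and wants $W_{\mc P}$, where $\mc S,\mc P\subseteq[1:K]$ are disjoint, $|\mc S|=M$ and $|\mc P|=P\ge1$. It draws queries $Q=(Q_1,\dots,Q_N)$ independently of the files, from a distribution that depends on $(\mc S,\mc P)$. Server $n$ returns an answer $A_n$, a function of $Q_n$ and the library, and we put $A=(A_1,\dots,A_N)$. For a given $1\le T<N$ we require the following.
\begin{itemize}
\item \emph{Privacy:} for each set $\mc T$ of $T$ servers, the distribution of $Q_{\mc T}$ does not depend on $(\mc S,\mc P)$.
\item \emph{Decodability:} for each $(\mc S,\mc P)$, the files $W_{\mc P}$ are a function of $(A,Q,W_{\mc S})$.
\end{itemize}
The \emph{load} of a scheme is $\frac1{PL}\sum_n H(A_n)$. Its infimum over all schemes and all $L$ is $\DP$, and the capacity is $1/\DP$. The setting of \cite{SJM} is $T=1$.

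A scheme is \emph{linear} if $A_n=\sum_i F_{n,i}W_i$, where the matrices $F_{n,i}\in\F^{\ell\times L}$ are arbitrary functions of $Q_n$. Answers of different lengths are covered by padding with zeros. Let $\DL$ be the infimum of the load over linear schemes. Throughout,
\[
k=K-M=qP+r\quad(0\le r<P),\qquad \rho=\frac TN,\qquad x=\rho^{1/P}.
\]
A scheme with load $D$ has \emph{gain} $1-(1-\rho)D$. The optimal gains $\theta\ge\tl$ are thus given by
\[
\DP=\frac{1-\theta}{1-\rho},\qquad \DL=\frac{1-\tl}{1-\rho}.
\]
The gain carries the whole dependence of the capacity on $K$, $M$ and $P$.

\section{Main Result}\label{sec:main}
For integers $c$ and $m\ge1$, let
\begin{equation}\label{eq:E}
E_c(m)=\sum_{\substack{t\ge0\\ t\equiv c\ (\mathrm{mod}\ P)}}\binom{m+t-1}{t}x^t
=\frac1P\sum_{\omega^P=1}\frac{\omega^{-c}}{(1-\omega x)^m},
\end{equation}
where $\omega$ runs over the complex $P$-th roots of unity. Define
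\[
R(m)=\max_{0\le c<P}\frac{E_{c-k}(m)}{E_c(m)},\qquad \theta^\star=\rho^{k/P}R(k).
\]
The $P$ ratios have product one, so $R(m)\ge1$.

\begin{thm}\label{thm:main}
For every $P$ and $T$ there are constants $\kappa,\delta>0$ such that, for all $N>T$, all $M\ge0$ and all $K\ge M+P$,
\begin{equation}\label{eq:main}
\theta^\star\le\tl\le\bigl(1+\kappa\,(K-M)^{-\delta}\bigr)\,\theta^\star .
\end{equation}
\end{thm}

In three regimes we obtain exact values.

\begin{thm}\label{thm:exact}
Let $1\le T<N$, $M\ge0$ and $k=K-M\ge P$.
\begin{enumerate}
\item[(a)] If $P\ge k/2$, then $\DP=\DL=1+\frac{T(k-P)}{NP}$.
\item[(b)] If $P\mid k$, then $\DP=\DL=\frac{1-\rho^{k/P}}{1-\rho}$.
\item[(c)] If $P=2$ and $k\ge5$ is odd, then
\[
\tl=\rho^{k/2}\,\frac{(1+\sqrt\rho)^{k-2}+(1-\sqrt\rho)^{k-2}}{(1+\sqrt\rho)^{k-2}-(1-\sqrt\rho)^{k-2}} .
\]
\end{enumerate}
\end{thm}

For $T=1$, parts (a) and (b) are the theorem of \cite{SJM}. Part (a) with $M=0$ is in \cite{ZG}, and part (b) with $P=1$ is in \cite{CWJ}. For $M=0$ and $T=1$, the lower bound in \eqref{eq:main} follows from \cite{HWS}.

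Theorem~\ref{thm:main} has three consequences. First, fix $N$, $T$ and $P$. Then $R(k)\to1$ as $k\to\infty$, since the term $\omega=1$ dominates \eqref{eq:E}. Hence
\[
\DL=\frac{1-(1+o(1))\,\rho^{(K-M)/P}}{1-\rho},
\]
whether or not $P$ divides $K-M$. The converse of \cite{BU,SJM}, which is \eqref{eq:old} below, exceeds $\rho^{k/P}$ by the factor $(1-(1-\rho)r/P)\rho^{-r/P}$. For $r\ne0$ this factor is larger than one and unbounded in $N$.

Second, the factor $R(k)$ matters when there are many servers. By \eqref{eq:floor} below, $R(k)\ge k^{1-P}\rho^{-r/P}$. So for fixed $k$ with $r\neq0$, the gain exceeds the extrapolation $\rho^{k/P}$ of the formula in \cite{SJM} by a factor that is unbounded in $N$.

Third, $\theta^\star$ depends on $K$ and $M$ only through $K-M$. So for multi-message PIR with linear schemes, the library reduction conjectured in \cite{SJM} holds up to a factor $1+\kappa k^{-\delta}$ in the gain. By Theorem~\ref{thm:exact}, it holds exactly for linear schemes when $P=2$.

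\section{The Achievability Proof}\label{sec:ach}
We first show the construction on the smallest instance not covered by \cite{SJM}.

\begin{example}
Let $N=2$, $T=1$, $P=2$, $K-M=5$ and $L=14$, with $M$ arbitrary. Give file $i$ public vectors $v_i\in\F^5$ and $u_i\in\F^3$, such that any five $v_i$ and any three $u_i$ are independent. Each server returns four sums over all $K$ files. In two of them, file $i$ contributes one symbol, as a multiple of $v_i$. In the third it contributes four symbols, as an element of $v_i\wedge\F^5$. In the fourth it contributes two symbols, as an element of $u_i\wedge\F^3$. An answer has $5+5+10+3=23$ symbols.

The user subtracts its side information and takes the five remaining $v_i$ as a basis. The first three sums then consist of two separate symbols of each remaining file and one $2$-sum for each pair of them. It reads the fourth sum in the basis formed by the $u_i$ of the three undesired files. This gives one $2$-sum for each undesired pair, mixed with desired symbols.

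Thus each undesired file appears twice alone and twice with a desired file. Each undesired pair appears once alone and once with desired files. The user arranges that the interference in the mixed symbols of each server equals the nine unmixed symbols of the other. After cancellation, $28$ equations in the $28$ desired symbols remain, and Lemma~\ref{lem:scheme} shows that they can be made independent.

The load is $23/14\approx1.6429$ for every $M$, which is optimal among linear schemes by Theorem~\ref{thm:exact}(c). For comparison, \cite{HWS} obtains $135/82\approx1.6463$ when $M=0$. \hfill$\square$
\end{example}

We turn to the general scheme. If $k=P$, one server sends $k$ MDS-coded combinations of the $K$ files. The load is $1$ and the gain is $\rho=\theta^\star$, as claimed. So assume $k>P$. We may also assume that $\F$ is large, because a linear scheme over an extension field is an $\F$-linear scheme for longer files.

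A \emph{frame} with \emph{profile} $f$ is a nonzero vector space $C$ with subspaces $C_1,\dots,C_K$ that have the following properties, where $C_Y=\sum_{i\in Y}C_i$.
\begin{enumerate}
\item[(F1)] $\dim C_Y=f(|Y|)$ whenever $|Y|\le k$, and $\dim C=f(k)$.
\item[(F2)] For all disjoint $\mc P,\mc U\subseteq[1:K]$ of sizes $P$ and $k-P$, there is a basis of $C$ such that $C_{\mc P}$ and each $C_i$, $i\in\mc U$, are spanned by basis vectors.
\end{enumerate}
A profile is concave, by submodularity of dimension. A direct sum of frames is a frame, and the profiles add.

Our frames come from wedge products of vectors in general position. This is a classical device \cite{Lov}, also used for storage codes \cite{DLW}. Take distinct $z_1,\dots,z_K\in\F$ and $v_i=(1,z_i,\dots,z_i^{m-1})$. Let $\Lambda(m,j)$ consist of
\[
C=\textstyle\bigwedge^j\F^m,\qquad C_i=v_i\wedge\bigwedge^{j-1}\F^m .
\]
The case $(m,j)=(k,1)$ is the MDS scheme of \cite{Kadhe}.

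\begin{lemma}\label{lem:wedge}
Let $1\le j\le m\le k$. Suppose that $m=k$, or that $m\ge k-P$ and $j>m-P$. Then $\Lambda(m,j)$ is a frame with profile $f(y)=\binom mj-\binom{(m-y)^+}{j}$.
\end{lemma}
\begin{proof}
If $|Y|\le m$, extend $\{v_i\}_{i\in Y}$ to a basis of $\F^m$. Its $j$-fold wedge products form a basis of $C$. For $i\in Y$, the space $C_i$ is spanned by the products that contain $v_i$. Counting the products that avoid $Y$ gives (F1) for $|Y|\le m$, and $C_Y=C$ for $|Y|\ge m$. If $m=k$, the choice $Y=\mc P\cup\mc U$ gives (F2). Otherwise choose $Y=\mc U$, and note that $C_{\mc P}=C$ because $j>m-P$.
\end{proof}

The next lemma turns a frame into a scheme. The MDS coding of the interference and the random invertible maps are taken from \cite{SJT}.

\begin{lemma}\label{lem:scheme}
If the profile of a frame satisfies
\begin{equation}\label{eq:bal}
f(y+P)-f(P)=\rho f(y),\qquad 0\le y\le k-P,
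\end{equation}
then there is a linear scheme with load at most $f(k)/f(P)$.
\end{lemma}
\begin{proof}
After taking $P$ copies of the frame, $L=Nf(P)/P$ is an integer. Concavity and \eqref{eq:bal} give
\begin{equation}\label{eq:room}
Tf(1)=N\bigl(f(P+1)-f(P)\bigr)\le L,\qquad Nf(y)\ge yL\quad(0\le y\le P).
\end{equation}
Call a linear map $\Phi_i:\F^L\to C_i^N$ \emph{regular} if its projection to any $T$ of the $N$ components is onto. Regular maps exist: encode $Tf(1)$ input symbols with an $[Nf(1),Tf(1)]$ MDS code.

\emph{Queries and privacy.} The user picks a regular $\Phi_i$ for each $i\in[1:K]$, depending on $(\mc S,\mc P)$, and independent uniform $\pi_i\in GL_L(\F)$. Server $n$ receives the $n$-th components $\Phi_{i,n}\pi_i$, $i\in[1:K]$, and returns
\[
A_n=\sum_{i=1}^K\Phi_{i,n}\pi_iW_i\in C .
\]
Any $T$ servers see independent uniform surjections $\F^L\to C_i^T$, whatever $(\mc S,\mc P)$ is. So the scheme is private. Its load is at most $Nf(k)/(PL)=f(k)/f(P)$.

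It remains to choose the maps. For $i\in\mc S$ any regular map will do, since the user subtracts these terms.

\emph{Undesired files.} Let $\mc U=[1:K]\setminus(\mc S\cup\mc P)$ and take a basis as in (F2). For nonempty $J\subseteq\mc U$, let $\mc B_J$ be the set of basis vectors $b$ with $\{i\in\mc U:b\in C_i\}=J$. Let $\gamma_J=|\mc B_J|$ and $\gamma'_J=|\mc B_J\setminus C_{\mc P}|$. For every $Y\subseteq\mc U$,
\[
\sum_{J\cap Y\ne\varnothing}\gamma'_J=f(|Y|+P)-f(P)=\rho f(|Y|)=\rho\sum_{J\cap Y\ne\varnothing}\gamma_J .
\]
Subtracting this from the case $Y=\mc U$ shows that $\gamma'_J-\rho\gamma_J$ sums to zero over the nonempty subsets of any subset of $\mc U$. By induction on $|J|$, we get $N\gamma'_J=T\gamma_J$.

For each $J$ with $\gamma_J>0$, fix an $[N\gamma_J,T\gamma_J]$ MDS code on the $N\gamma_J$ coordinates of $C^N$ that belong to $\mc B_J$. For $i\in\mc U$, the map $\Phi_i$ cuts the first $Tf(1)=\sum_{J\ni i}T\gamma_J$ input symbols into segments of lengths $T\gamma_J$, $J\ni i$. It encodes segment $J$ with code $J$. This map is regular by the MDS property.

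On the coordinates of $\mc B_J$, the undesired files add up to one codeword of code $J$. The desired files do not touch $N\gamma'_J=T\gamma_J$ of these coordinates. So the user recovers the codeword and removes it. Doing this for every $J$ leaves $\sum_{i\in\mc P}\Phi_i\pi_iW_i$.

\emph{Desired files.} Rado's theorem \cite{Rado} says that one can pick linearly independent vectors, one from each subspace of a finite list, if the sum of any $t$ members of the list has dimension at least $t$, for every $t$. List each $C_i^N$, $i\in\mc P$, exactly $L$ times. The condition holds by \eqref{eq:room}. Hence some maps $\Phi_i:\F^L\to C_i^N$ make $(w_i)_{i\in\mc P}\mapsto\sum_{i\in\mc P}\Phi_iw_i$ injective.

Injectivity and regularity can therefore each be met, and each is implied by the nonvanishing of a nonzero polynomial in the entries of the maps. Over a large field they can be met together. The user then decodes $W_{\mc P}$.
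\end{proof}

\subsection{Analysis of the Achievable Scheme for $P\ge\frac{K-M}{2}$}
Take $T$ copies of $\Lambda(k,1)$ and $N-T$ copies of $\Lambda(P,1)$. Lemma~\ref{lem:wedge} applies because $P\ge k-P$. The profile is $f(y)=Ty+(N-T)\min\{y,P\}$, and both sides of \eqref{eq:bal} equal $Ty$. So $f(k)/f(P)=1+T(k-P)/(NP)$ is achievable, as in Theorem~\ref{thm:exact}(a).

\subsection{Analysis of the Achievable Scheme for General $P$}
Call a real function $G$ on the nonnegative integers \emph{geometric} if $G(y+P)=\rho G(y)$ for all $y$. Let $\Delta G(y)=G(y)-G(y+1)$. On geometric functions $\Delta$ is invertible, with
\begin{equation}\label{eq:inv}
\Delta^{-m}G(y)=\sum_{t\ge0}\binom{m+t-1}{t}G(y+t).
\end{equation}
In particular, $\Delta^{-1}$ preserves nonnegativity. For $0\le c<P$, let $\chi_c(y)=\rho^{\lfloor y/P\rfloor}$ if $y\equiv c\pmod P$, and $\chi_c(y)=0$ otherwise. Put $\Gamma_{m,c}=\Delta^{-m}\chi_c$. Then
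\begin{equation}\label{eq:Gamma}
\Gamma_{m,c}(y)=x^{y-c}E_{c-y}(m),\qquad
\frac{\Gamma_{m,c}(k)}{\Gamma_{m,c}(0)}=\rho^{k/P}\frac{E_{c-k}(m)}{E_c(m)} .
\end{equation}
The values of $\Gamma_{m,c}$ are rational, since $\Delta$ has a rational matrix in the coordinates $G(0),\dots,G(P-1)$.

Let $c$ attain the maximum in $R(k)$. Let $G$ be a positive multiple of $\Gamma_{k,c}$ that is integer valued on $[0:k]$. Newton's formula gives
\begin{equation}\label{eq:newton}
G(y)=\sum_{j=0}^k\alpha_j\binom{k-y}{j}\quad(0\le y\le k),\qquad \alpha_j=\Delta^jG(k-j).
\end{equation}
The $\alpha_j$ are nonnegative integers, because $\Delta^jG$ is a positive multiple of $\Delta^{j-k}\chi_c$. For $T=1$ they solve the recurrence for the numbers of $j$-sums that was introduced in \cite{BU} and optimized in \cite{HWS}.

Take $\alpha_j$ copies of $\Lambda(k,j)$ for each $j\ge1$. By \eqref{eq:newton} the profile is $f(y)=G(0)-G(y)$, which satisfies \eqref{eq:bal} because $G$ is geometric. Moreover,
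\begin{equation}\label{eq:load}
\frac{f(k)}{f(P)}=\frac{1-G(k)/G(0)}{1-\rho}.
\end{equation}
By \eqref{eq:Gamma}, this proves $\tl\ge\theta^\star$. If $P\mid k$, then $\theta^\star=\rho^{k/P}$, as in Theorem~\ref{thm:exact}(b).

\subsection{Analysis of the Achievable Scheme for $P=2$}
Let $k\ge5$ be odd, and now let $G$ be a positive multiple of $\Gamma_{k-2,1}$ that is integer valued on $[0:k]$. As before, $\alpha_j\ge0$ for $j\le k-2$. At $0,1,2$ the function $\Delta^{k-2}G$ takes values $0,a,0$ with $a>0$. So $\alpha_{k-1}=a$ and $\alpha_k=-2a$, and the last two terms of \eqref{eq:newton} combine into
\[
a\binom{k-y}{k-1}-2a\binom{k-y}{k}=a\binom{(k-2-y)^+}{k-3}.
\]
Take $\alpha_j$ copies of $\Lambda(k,j)$ for $1\le j\le k-2$, and $a$ copies of $\Lambda(k-2,k-3)$. The profile is again $G(0)-G(y)$. By \eqref{eq:Gamma} and \eqref{eq:load}, the gain $\rho^{k/2}E_0(k-2)/E_1(k-2)$ is achievable. By \eqref{eq:E}, this is the value in Theorem~\ref{thm:exact}(c).

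\section{The Converse Proof}\label{sec:conv}
Fix a scheme and a set $\mc S$, and let $\mc K=[1:K]\setminus\mc S$. Write $\Ex_{\mc T}$ for the average over all sets of $T$ servers. For $Y\subseteq\mc K$ put $Y^c=[1:K]\setminus Y$ and
\[
h(Y)=\Ex_{\mc T}\,H(A_{\mc T}\mid Q_{\mc T},W_{Y^c}).
\]
By privacy, $h(Y)$ does not depend on $\mc P$. Let $h(y)$ be its average over the subsets of $\mc K$ of size $y$, and define
\[
G(y)=1-\frac{1-\rho}{\rho PL}\,h(y),\qquad 0\le y\le k .
\]
Then $G(0)=1$ and $G$ is nonincreasing. Since $h(k)\le\rho\sum_nH(A_n)$, the gain of the scheme is at most $G(k)$.

\subsection{The Converse Argument for Arbitrary Schemes}
The first lemma is the standard recursion of \cite{SJT,BU,SJM}, written in terms of $G$.

\begin{lemma}\label{lem:chain}
Every scheme satisfies $G(y)\le1-(1-\rho)y/P$ for $0\le y\le P$, and
\begin{equation}\label{eq:A}
G(y)\le\rho\,G(y-P),\qquad P\le y\le k .
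\end{equation}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

Applying \eqref{eq:A} $q$ times gives
\begin{equation}\label{eq:old}
\theta\le\rho^q\Bigl(1-(1-\rho)\frac rP\Bigr).
\end{equation}
For $r=0$ this proves Theorem~\ref{thm:exact}(b), and with it the case $k=2P$ of (a). For $q=1$ it reads $\DP\ge1+\rho(k-P)/P$, which completes (a).

\subsection{The Converse Argument for Linear Schemes}
Inequality \eqref{eq:A} compares values of $G$ only within one residue class modulo $P$. The next lemma links different classes.

\begin{lemma}\label{lem:ie}
Every linear scheme satisfies, for $y\ge P$, $m\ge1$ and $y+m\le k$,
\begin{equation}\label{eq:B}
\sum_{t\ \mathrm{odd}}\binom mt G(y+t)\le G(y)+\rho\sum_{t\ge2\ \mathrm{even}}\binom mt G(y+t-P).
\end{equation}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

First let $P=2$ and let $k\ge5$ be odd. By \eqref{eq:A}, we have $G(y)\le x^y$ for even $y$ and $G(y)\ge x^{y-k}G(k)$ for odd $y$. Insert these bounds in \eqref{eq:B} with $y=2$ and $m=k-2$, and divide by $x^2$:
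\[
x^{-k}G(k)\sum_{t\ \mathrm{odd}}\binom{k-2}{t}x^t\le\sum_{t\ \mathrm{even}}\binom{k-2}{t}x^t .
\]
This completes the proof of Theorem~\ref{thm:exact}(c).

For general $P$, note that \eqref{eq:B} says $\Delta^mG(y)\ge0$ when $G$ is geometric. The scheme of Section~\ref{sec:ach} needed exactly such nonnegative differences. The last lemma follows by approximating $G$ with a geometric function.

\begin{lemma}\label{lem:asym}
For every $P\ge2$ and $T$ there are $\kappa,\delta>0$ such that the following holds for all $N>T$ and $k\ge P$. If $G:[0:k]\to\mathbb R$ is nonincreasing, has $G(0)=1$, and satisfies \eqref{eq:A} and \eqref{eq:B}, then $G(k)\le(1+\kappa k^{-\delta})\theta^\star$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

Lemmas~\ref{lem:chain}--\ref{lem:asym} give the upper bound of Theorem~\ref{thm:main} for $P\ge2$. For $P=1$ it follows from Theorem~\ref{thm:exact}(b).

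\section{Conclusions}\label{sec:concl}
For fixed $P$ and $T$, we have found the optimal gain of linear multi-message PIR with private side information up to a factor $1+O((K-M)^{-\delta})$, uniformly in $N$ and $M$. We have also found the exact linear capacity for $P=2$, and the exact capacity with collusion in the two regimes of \cite{SJM}.

Two questions are not settled here when $K-M>2P$ and $P\nmid K-M$. One is the exact linear capacity for $P\ge3$. The other is whether nonlinear schemes can do better. Since linearity enters the converse only through Lemma~\ref{lem:ie}, a proof of \eqref{eq:B} for all schemes would remove that restriction from both theorems.

\appendix
We prove the three lemmas of Section~\ref{sec:conv} in order.

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Since $Q$ is independent of the files, $Q_{\mc T}$ may be replaced by $Q$ in the definition of $h$. For every demand $\mc P\subseteq\mc K$ and every $Y\subseteq\mc K$, decodability gives
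\begin{equation}\label{eq:dec}
H(A\mid Q,W_{Y^c})=|Y\cap\mc P|L+H(A\mid Q,W_{(Y\setminus\mc P)^c})\ge|Y\cap\mc P|L+h(Y\setminus\mc P).
\end{equation}
Han's inequality \cite{Han} says that the average entropy of $T$ out of $N$ random variables is at least $T/N$ times their joint entropy. So $h(Y)\ge\rho H(A\mid Q,W_{Y^c})$.

For $|Y|=y\le P$, choose $\mc P\supseteq Y$. This gives $h(y)\ge\rho yL$. For $y\ge P$, average over all pairs $\mc P\subseteq Y$. This gives $h(y)\ge\rho PL+\rho h(y-P)$. In terms of $G$, these are the two claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ie}]
\emph{Step 1: Notation.} Let $Z$ be a subspace of a direct sum of $N$ coordinate spaces, one per server. Write $Z_{\mc T}$ for the vectors of $Z$ supported on the servers in $\mc T$. Then
\begin{equation}\label{eq:avg}
\Ex_{\mc T}\dim Z_{\mc T}\le\rho\dim Z .
\end{equation}
Indeed, choose $\dim Z$ coordinates that determine the vectors of $Z$. A vector of $Z_{\mc T}$ is determined by those chosen coordinates that belong to $\mc T$.

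Given $Q$, stack the matrices $F_{n,i}$ into $F_i\in\F^{N\ell\times L}$, so that $A=\sum_iF_iW_i$. For $Y\subseteq\mc K$ define the space of row vectors
\[
Z(Y)=\{u\in\F^{N\ell}:uF_i=0\text{ for all }i\in Y\}.
\]
Let $\Ex$ denote expectation over both $Q$ and $\mc T$. The entropy of a linear image of a uniform vector is its rank, so
\begin{equation}\label{eq:dims}
\Ex\dim Z(Y)_{\mc T}=T\ell-h(Y),\qquad \Ex\dim Z(Y)=N\ell-H(A\mid Q,W_{Y^c}).
\end{equation}
Write $Y+j$ for $Y\cup\{j\}$. For disjoint $Y,J\subseteq\mc K$ with $J\neq\varnothing$, let
\[
b(Y,J)=\Ex\Bigl[\dim Z(Y)_{\mc T}-\dim\sum_{j\in J}Z(Y+j)_{\mc T}\Bigr]\ge0 .
\]
The bracket is a function of $Q_{\mc T}$. By privacy, $b(Y,J)$ does not depend on the demand.

\emph{Step 2: Adding one element to $J$.} Let $|Y|\ge P$ and $i\in\mc K\setminus(Y\cup J)$. Put $Y_j=Y+i+j$ and
\[
X=Z(Y+i)_{\mc T}\cap\sum_{j\in J}Z(Y+j)_{\mc T},\qquad X'=\sum_{j\in J}Z(Y_j)_{\mc T}\subseteq X .
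\]
The dimension formula for a sum of two subspaces gives
\begin{equation}\label{eq:e}
e\triangleq b(Y,J+i)-b(Y,J)+b(Y+i,J)=\Ex[\dim X-\dim X']\ge0 .
\end{equation}
We may bound $e$ under any demand. Choose one with $i\in\mc P\subseteq Y+i$.

By decodability, $W_i$ is determined by $\sum_{j\in\mc K}F_jW_j$. So there is a matrix $\Psi$, depending on $Q$, with $\Psi F_i=I$ and $\Psi F_j=0$ for $j\in\mc K\setminus\{i\}$. The linear map $u\mapsto u-uF_i\Psi$ fixes every vector of $Z(Y+i)$, and it sends $Z(Y+j)$ into $Z(Y_j)$. Applying it to the vectors of $X$ shows that
\[
X\subseteq V_{\mc T},\qquad\text{where } V=\sum_{j\in J}Z(Y_j).
\]
Let $O$ be the kernel of the summation map $\bigoplus_{j}Z(Y_j)\to V$, with its coordinates grouped by server. Then $O_{\mc T}$ is the kernel of the summation map $\bigoplus_jZ(Y_j)_{\mc T}\to X'$. Therefore
\begin{align}
e&\le\Ex\Bigl[\dim V_{\mc T}+\dim O_{\mc T}-\sum_{j\in J}\dim Z(Y_j)_{\mc T}\Bigr]\notag\\
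&\stackrel{\text{(a)}}{\le}\sum_{j\in J}\Ex\bigl[\rho\dim Z(Y_j)-\dim Z(Y_j)_{\mc T}\bigr]\notag\\
&\stackrel{\text{(b)}}{\le}\sum_{j\in J}\bigl[h(Y_j)-\rho PL-\rho\,h(Y_j\setminus\mc P)\bigr].\label{eq:ebound}
\end{align}
Here (a) uses \eqref{eq:avg} for $V$ and $O$, together with $\dim V+\dim O=\sum_j\dim Z(Y_j)$. Step (b) uses \eqref{eq:dims} and \eqref{eq:dec}, with $\mc P\subseteq Y_j$.

\emph{Step 3: Inclusion--exclusion.} Let $b(y,m)$ be $\frac{1-\rho}{\rho PL}$ times the average of $b(Y,J)$ over disjoint sets of sizes $y$ and $m$. Let $s(y)=\rho G(y-P)-G(y)$. Average \eqref{eq:e} and \eqref{eq:ebound} uniformly over all admissible $(Y,J,i,\mc P)$. By symmetry, $Y_j$ and $Y_j\setminus\mc P$ are then uniform among the subsets of $\mc K$ of their sizes. For $y\ge P$, $m\geq 1$ and $y+m+1\le k$ we obtain
\[
0\le b(y,m+1)-b(y,m)+b(y+1,m)\le m\,s(y+2).
\]
Put $\eta(y,m)=b(y,m)-\Delta^mG(y)$. Then $\eta(y,1)=0$ by \eqref{eq:dims}, and
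\[
0\le\eta(y,m+1)-\eta(y,m)+\eta(y+1,m)\le m\,s(y+2).
\]
We claim that, for $y\ge P$ and $y+m\le k$,
\[
-\sum_{t\ge3\ \mathrm{odd}}\binom mt s(y+t)\le\eta(y,m)\le\sum_{t\ge2\ \mathrm{even}}\binom mt s(y+t).
\]
For $m=1$ all three expressions vanish. Assume the claim for $m$. Then
\begin{align*}
\eta(y,m+1)&\le\sum_{t\ge2\ \mathrm{even}}\binom mt s(y+t)+\sum_{t\ge4\ \mathrm{even}}\binom m{t-1}s(y+t)+\binom m1 s(y+2),\\
\eta(y,m+1)&\ge-\sum_{t\ge3\ \mathrm{odd}}\binom mt s(y+t)-\sum_{t\ge3\ \mathrm{odd}}\binom m{t-1}s(y+t),
\end{align*}
and Pascal's rule gives the claim for $m+1$. Since $b(y,m)\ge0$, we conclude that
\[
0\le\sum_{t}(-1)^t\binom mtG(y+t)+\sum_{t\ge2\ \mathrm{even}}\binom mt s(y+t).
\]
Substituting the definition of $s$ gives \eqref{eq:B}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:asym}]
All implied constants, and the meaning of ``large $k$'', depend only on $P$ and $T$. We may assume $G(k)>0$, so that $G$ is positive.

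\emph{Step 1: A lower bound on $G$.} Let $G_0=\Gamma_{k,P-1}/\Gamma_{k,P-1}(0)$. It is geometric and $\Delta^mG_0\ge0$ for $m\le k$, so it satisfies the hypotheses of the lemma. With $w_t=\binom{k+t-1}{t}$ we have $w_{t+1}\le kw_t$ and
\[
\Gamma_{k,P-1}(P-1)=\sum_{a\ge0}w_{aP}\rho^a,\qquad \Gamma_{k,P-1}(0)=\sum_{a\ge0}w_{aP+P-1}\rho^a .
\]
Hence $G_0(P-1)\ge k^{1-P}$. Since $G_0$ is nonincreasing and geometric,
\begin{equation}\label{eq:floor}
G_0(y)\ge k^{1-P}\rho^{\lfloor y/P\rfloor},\qquad \theta^\star\ge G_0(k)\ge k^{1-P}\rho^q .
\end{equation}
By \eqref{eq:A}, $G(k)\le\rho^q\le k^{P-1}\theta^\star$. So bounded values of $k$ can be absorbed into $\kappa$, and we assume that $k$ is large.

Replace $G$ by $(1-1/k)G+G_0/k$. The hypotheses are preserved, and the new $G(k)$ is at least $1-1/k$ times the old one. Extend $G$ beyond $k$ by $G(y)=\rho G(y-P)$. The function $u(y)=\rho^{-\lfloor y/P\rfloor}G(y)$ now satisfies
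\[
k^{-P}\le u(y+P)\le u(y)\le1\qquad(y\ge0).
\]

\emph{Step 2: A geometric approximation.} Let $\epsilon=k^{-1/2}$ and
\[
\phi(a)=\sum_{c=0}^{P-1}\ln u(aP+c)\in[-P^2\ln k,\,0].
\]
Let $a_0$ minimize $\phi(a)+\epsilon a$ over the integers $a\ge0$, and put $y_0=a_0P$. Comparison with $a=0$ gives $y_0\le P^3\sqrt k\ln k$. Every term of $\phi$ is nonincreasing in $a$. So for $a\ge a_0$ and $0\le c<P$,
\[
0\le\ln u(a_0P+c)-\ln u(aP+c)\le\phi(a_0)-\phi(a)\le\epsilon(a-a_0).
\]
Let $\tilde G$ be the geometric function that agrees with $G$ on $[y_0:y_0+P-1]$. It is positive, $\tilde G(0)=u(y_0)\le1$, and
\begin{equation}\label{eq:approx}
\Bigl(1-\epsilon\,\frac{y-y_0}{P}\Bigr)\tilde G(y)\le G(y)\le\tilde G(y)\qquad(y\ge y_0).
\end{equation}

\emph{Step 3: Choice of the order $m$.} Let $m=\min\{m_1,m_2\}$, where
\[
m_1=k-y_0-2P,\qquad m_2=\Bigl\lfloor\frac{\ln k}{16\ln(1/(1-x))}\Bigr\rfloor .
\]
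Since $N>T$, we have $x\le x_0\triangleq(T/(T+1))^{1/P}<1$. So $\ln(1/(1-x))\le x/(1-x_0)$, and
\begin{equation}\label{eq:m2}
m_2x\ge\frac{1-x_0}{16}\ln k-1 .
\end{equation}
In particular, $m\ge1$ for large $k$.

Let $0\le c<P$. Every monomial of degree $t\ge c$ in $n$ variables is a product of monomials of degrees $c$ and $t-c$. Hence $\binom{n+t-1}{t}\le\binom{n+c-1}{c}\binom{n+t-c-1}{t-c}$. Using this with $n=4m$, and then $E_c(m)\ge\binom{m+c-1}{c}x^c$, we get
\begin{equation}\label{eq:ratio}
E_c(4m)\le\binom{4m+c-1}{c}x^c(1-x)^{-4m}\le4^Pk^{1/4}E_c(m).
\end{equation}

\emph{Step 4: Applying \eqref{eq:B}.} Take $y\in[y_0+P:y_0+2P-1]$, so that $y+m\le k$. By \eqref{eq:approx}, the right side of \eqref{eq:B} is at most $\sum_{t\ \mathrm{even}}\binom mt\tilde G(y+t)$. Its left side is at least $\sum_{t\ \mathrm{odd}}\binom mt(1-\epsilon(t+2))\tilde G(y+t)$. Thus
\[
\Delta^m\tilde G(y)\ge-\epsilon\sum_{t}(t+2)\binom mt\tilde G(y+t)\ge-2\epsilon\,\Delta^{-2m}\tilde G(y).
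\]
The last step uses \eqref{eq:inv} and $(t+2)\binom mt\le2^{t+1}\binom mt\le2\binom{2m+t-1}{t}$. Both ends of this inequality are geometric in $y$, and it holds at $P$ consecutive points. So it holds for all $y\ge0$.

It follows that the geometric function
\[
\hat G=\tilde G+2\epsilon\,\Delta^{-3m}\tilde G\ \ge\ \tilde G
\]
has $\Delta^m\hat G\ge0$. Hence $\Delta^m\hat G=\sum_c\lambda_c\chi_c$ with $\lambda_c\ge0$, and $\hat G=\sum_c\lambda_c\Gamma_{m,c}$. By \eqref{eq:Gamma} and \eqref{eq:ratio},
\[
\hat G(0)\le1+2\epsilon\,\Delta^{-3m}\hat G(0)=1+2\epsilon\sum_c\lambda_c\Gamma_{4m,c}(0)\le1+2\cdot4^Pk^{-1/4}\hat G(0).
\]
So $\hat G(0)\le1+O(k^{-1/4})$. Using \eqref{eq:approx} and \eqref{eq:Gamma} once more,
\begin{equation}\label{eq:almost}
G(k)\le\hat G(k)\le\rho^{k/P}R(m)\,\hat G(0)\le\bigl(1+O(k^{-1/4})\bigr)\rho^{k/P}R(m).
\end{equation}

\emph{Step 5: Comparing $R(m)$ with $R(k)$.} Suppose first that $m=m_1$. Then $k-m=O(\sqrt k\ln k)$, and $m\le k\le4m$ for large $k$. Each $\binom{n+t-1}{t}$ is a polynomial in $n$ with nonnegative coefficients, so $E_c(n)$ is nondecreasing and convex in $n$. By convexity and \eqref{eq:ratio},
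\[
E_c(k)\le E_c(m)+\frac{k-m}{3m}E_c(4m)\le\bigl(1+O(k^{-1/4}\ln k)\bigr)E_c(m).
\]
Since $E_{c-k}(m)\le E_{c-k}(k)\le R(k)E_c(k)$, we get $R(m)\le(1+O(k^{-1/4}\ln k))R(k)$.

Suppose next that $m=m_2$. A $P$-th root of unity $\omega\ne1$ has $|1-\omega|\ge4/P$, so
\[
\frac{|1-\omega x|^2}{(1-x)^2}=1+\frac{x|1-\omega|^2}{(1-x)^2}\ge1+\frac{16x}{P^2}\ge\Bigl(1+\frac{16}{P^2}\Bigr)^x .
\]
By \eqref{eq:E} and \eqref{eq:m2}, there is $\delta'>0$, depending only on $P$ and $T$, such that for every $c$,
\[
\bigl|P(1-x)^mE_c(m)-1\bigr|\le P\Bigl(1+\frac{16}{P^2}\Bigr)^{-mx/2}=O(k^{-\delta'}).
\]
Hence $R(m)\le1+O(k^{-\delta'})\le(1+O(k^{-\delta'}))R(k)$, because $R(k)\ge1$.

In both cases, \eqref{eq:almost} proves the lemma with $\delta=\min\{1/5,\delta'\}$.
\end{proof}

\end{document}
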